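# The indefinite proximal augmented Lagrangian method follows the augmented Lagrangian flow for all time, with application to exact speed-up factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal augmented Lagrangian method with indefinite proximal regularization (PALM-IPR) for minimizing a closed proper convex function under linear equality constraints. For fixed parameters in the known convergence range, we prove that the iterates stay for all time within a constant multiple of the initial KKT residual of a trajectory of the augmented Lagrangian flow. The constant is independent of the objective and the dimension, and neither smoothness nor small steps are required. The same holds for a class of multistep methods satisfying a positive-real condition. Consequently, for $1<c<\sqrt5-1$, a suitable PALM-IPR reproduces in $k$ iterations, within the same error, $\lfloor ck\rfloor$ iterations of the classical linearized method. An explicit multistep method does so for $1<c<2$. Both bounds on $c$ are sharp in their classes. If the KKT set is nonempty and bounded, a worst-case error asymptotic to $ak^{-\nu}$ on a given problem becomes asymptotic to $a(ck)^{-\nu}$.

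**Keywords.** Proximal augmented Lagrangian method; indefinite proximal regularization; primal-dual flow; uniform error estimate; convergence rate.

**AMS Subject Classification:** 90C25, 65K05, 47H20

## 1 Introduction

This paper concerns the convex program
$$\min\{\theta(x)\mid Ax=b,\ x\in\mathbb R^n\},\tag{1}$$
where $0\ne A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The first assumption below is always in force. The second is used only where it is named.

**Assumption 1.1.** The function $\theta:\mathbb R^n\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

**Assumption 1.2.** Problem (1) has a Karush-Kuhn-Tucker (KKT) point.

The proximal augmented Lagrangian method (ALM) with penalty $\beta>0$, relaxation factor $\gamma$ and proximal matrix $G$ reads
$$\begin{cases}x^{k+1}=\operatorname{argmin}_x\{\theta(x)-\langle\lambda^k,Ax-b\rangle+\frac\beta2\|Ax-b\|^2+\frac12\|x-x^k\|_G^2\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{2}$$
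Unless stated otherwise, $G=rI-\beta A^\top A$, so that the subproblem is one proximal step of $\theta$. We call the choice $\gamma=1$, $r=\beta\|A\|^2$ the *classical linearized ALM*; see [17].

Fazel et al. [8] recommended taking $G$ as small as possible. Following this advice, Zhou [18] combined an indefinite $G$ with $\gamma\in(0,2)$, named the method PALM-IPR, and proved an ergodic $\mathcal O(1/t)$ rate. He, Ma and Yuan [9] established convergence in the range
$$0<\gamma<2,\qquad r>\tfrac{2+\gamma}{4}\beta\|A\|^2,\tag{3}$$
where the bound on $r$ is optimal. These results identify the safe parameters. They do not show that a smaller $G$ or a larger $\gamma$ makes the method faster on a given problem, although that is the purpose of both modifications.

We address this question through the augmented Lagrangian flow, which goes back to [2]:
$$\dot x\in-\tau\big(\partial\theta(x)-A^\top\lambda+\beta A^\top(Ax-b)\big),\qquad\dot\lambda=-\sigma(Ax-b).\tag{4}$$
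Differential equations are widely used to model primal-dual methods [1, 12, 16]. They are obtained by small-step expansions or by analogy, and the algorithm is then analyzed separately. For general monotone operators, the Crandall-Liggett estimate [6] bounds the error after $k$ implicit steps by $\mathcal O(\sqrt k)$ times the initial residual. Since the residual at time $k$ can be of order $1/\sqrt k$, this is of no use on the interval $[k,2k]$. Comparisons on an infinite horizon are known for square-summable steps [14], and first-order estimates are known for gradient flows and angle-bounded operators [13, 15]. The operator in (4) is not angle-bounded. We know of no estimate for (2) that holds at a fixed step size, uniformly in time and over all convex $\theta$.

We prove such an estimate and draw three conclusions.

- Every multistep method of the form (8) that satisfies the positive-real Assumption 3.1 follows (4) for all time, up to a constant times the initial KKT residual (Theorem 3.1). This covers (2) in the whole range (3), as well as the relaxed customized proximal point algorithm [10]. To this accuracy, a method is determined by three explicit numbers $(\tau,\sigma,\beta)$.
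- Replacing $(\tau,\sigma,\beta)$ by $(c\tau,c\sigma,\beta)$ rescales the iteration counter by $c$, to the same accuracy, on every problem (Theorem 4.1). No other change does so (Corollary 5.1). The factor $c$ carries over exactly to polynomial rates when the KKT set is nonempty and bounded, and with an explicit relative error to linear rates (Theorems 4.2 and 4.3).
- Relative to the classical linearized ALM, the supremum of the factors attainable on all problems is $\sqrt5-1$ for PALM-IPR in the range (3), and $2$ for the whole class (Theorem 5.1).

The estimate is informative when the residual is small compared with the distance to the solutions. This is the regime in which many iterations are needed.

## 2 Preliminaries

Write $w=(x,\lambda)$ and $\mathcal D=\operatorname{dom}\partial\theta\times\mathbb R^m$. Given $\tau,\sigma>0$, define a norm and the KKT residual by
$$|w|^2=\frac{\|x\|^2}{\tau}+\frac{\|\lambda\|^2}{\sigma},\qquad\operatorname{res}(w)^2=\tau\operatorname{dist}^2(A^\top\lambda,\partial\theta(x))+\sigma\|Ax-b\|^2.$$

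**Definition 2.1.** A point $w$ with $\operatorname{res}(w)=0$ is a KKT point. The set of KKT points is $\mathcal W^*$, and $d(w)$ is the distance from $w$ to $\mathcal W^*$ in the norm $|\cdot|$.

Since $\partial\theta$ has a closed graph, every cluster point of a sequence with vanishing residuals lies in $\mathcal W^*$.

The substitution $x=\sqrt\tau\,\hat x$, $\lambda=\sqrt\sigma\,\hat\lambda$ turns $(\theta,A,b)$ into $(\theta(\sqrt\tau\,\cdot),\sqrt{\tau\sigma}A,\sqrt\sigma\,b)$, and $(\tau,\sigma,\beta)$ into $(1,1,\beta/\sigma)$. It preserves $|\cdot|$, $\operatorname{res}$, and the form of (4) and of Algorithm 1 below. We may therefore assume $\tau=\sigma=1$ when treating a single method.

The right side of (4) is the negative of a maximal monotone operator with domain $\mathcal D$. We use the following facts from [3, Theorem 3.1 and Lemma 3.3].

- For $w\in\mathcal D$ there is a unique Lipschitz solution $w(t)=S(t)w\in\mathcal D$, and $S(t)$ is nonexpansive.
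- The right derivative $\dot w(t)$ is the least-norm element of the right side of (4), and $|\dot w(t)|$ is nonincreasing.
- The function $\theta(x(t))$ is locally absolutely continuous. For almost every $t$, its derivative is $\langle g,\dot x(t)\rangle$ for all $g\in\partial\theta(x(t))$.

For $\tau=\sigma=1$, the quantities $|\dot w(t)|$ and $\operatorname{res}(w(t))$ differ by a factor of at most $1+\beta\|A\|$. In this case we put
$$g(t)=A^\top(\lambda+\beta\dot\lambda)-\dot x\in\partial\theta(x(t)),\qquad M(t,t')=\langle g(t)-g(t'),x(t)-x(t')\rangle\ge0.\tag{5}$$

The next inequality is the classical angle-boundedness of subdifferentials. Its use in error estimates is borrowed from the theory of gradient flows [13, 15].

**Lemma 2.1.** If $g_i\in\partial\theta(x_i)$ for $i=0,1,2$, then
$$\langle g_0-g_1,x_0-x_2\rangle\ge-\langle g_1-g_2,x_1-x_2\rangle.$$

**Proof.** The difference of the two sides is $\langle g_0,x_0-x_2\rangle+\langle g_1,x_1-x_0\rangle+\langle g_2,x_2-x_1\rangle$. It is nonnegative by three subgradient inequalities. ∎

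**Lemma 2.2.** Let $\tau=\sigma=1$, $w\in\mathcal D$, $w(t)=S(t)w$ and $v=|\dot w(0)|$. For every $h>0$,
$$\int_0^\infty M(t+h,t)\,dt\le\frac{h^2v^2}2,\qquad\int_0^\infty\|\ddot\lambda\|^2dt\le\frac{v^2}{2\beta}.\tag{6}$$
Under Assumption 1.2, $d(w(t))$ is nonincreasing, and for $T>0$,
$$|\dot w(T)|^2\le\Big(\frac3{2\beta T}+\frac9{T^2}\Big)d(w)^2.\tag{7}$$

**Proof.** We have
$$\frac d{dt}\tfrac12|w(t+h)-w(t)|^2=-M(t+h,t)-\beta\|A(x(t+h)-x(t))\|^2.$$
Integration and $|w(h)-w(0)|\le hv$ give the first part of (6). Dividing by $h^2$ and applying Fatou's lemma as $h\to0$ gives the second, because $\ddot\lambda=-A\dot x$.

KKT points are stationary, so $d(w(t))$ is nonincreasing. Let $w^*$ be the KKT point nearest to $w$, and let $R=d(w)$. Translate $w^*$ to the origin. This replaces $b$ by $0$ and $\theta$ by
$$\varphi(x)=\theta(x^*+x)-\theta(x^*)-\langle A^\top\lambda^*,x\rangle\ge0.$$
From $\frac d{dt}\frac12|w(t)|^2\le-\varphi(x)-\beta\|Ax\|^2$ we get
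$$|w(t)|\le R,\qquad\int_0^\infty\big(\varphi(x)+\beta\|Ax\|^2\big)dt\le R^2/2.$$
The function $L(t)=\varphi(x)+\frac\beta2\|Ax\|^2-\langle\lambda,Ax\rangle$ satisfies $\dot L=2\|Ax\|^2-|\dot w|^2$. With $\psi(t)=t(T-t)/T$, it follows that
$$\frac{T^2}6|\dot w(T)|^2\le\int_0^T\psi|\dot w|^2=2\int_0^T\psi\|Ax\|^2+\int_0^T\dot\psi L.$$
The first term on the right is at most $TR^2/(4\beta)$. Since $|\dot\psi|\le1$, the first two summands of $L$ contribute at most $R^2/2$. The third summand equals $\frac d{dt}\frac12\|\lambda\|^2$, and after an integration by parts it contributes at most $\frac1T\int_0^T\|\lambda\|^2\le R^2$. This proves (7). ∎

## 3 The multistep proximal ALM and its uniform approximation by the flow

Let $\zeta$ denote both a complex variable and the backward shift, and put $\Delta=1-\zeta$. A power series $p(\zeta)=\sum_jp_j\zeta^j$ acts on sequences by $pu^k=\sum_jp_ju^{k-j}$.

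---

**Algorithm 1** The multistep proximal ALM for problem (1)

**Input** $\tau,\sigma>0$, a point $w^0$, and real power series $p,q$ with $p_0>0$, $q_0=0$ and $p(1)=q(1)=1$.

Set $x^j=x^0$ and $\lambda^j=\lambda^0-j\sigma(Ax^0-b)$ for $j<0$.

**for** $k=1,2,\dots$, compute $w^k$ from
$$\begin{cases}g^k:=A^\top q\lambda^k-\frac1\tau\,p\Delta x^k\in\partial\theta(x^k),\\ \lambda^k=\lambda^{k-1}-\sigma(Ax^k-b).\end{cases}\tag{8}$$

**end for**

---

An iteration costs one proximal step of $(\tau/p_0)\theta$ and one product with each of $A$ and $A^\top$. For rational $p$ and $q$, the sums are updated recursively from a fixed number of stored vectors.

**Assumption 3.1.** There is $\delta\in(0,\frac12]$ such that $|p_j|,|q_j|\le\delta^{-1}(1-\delta)^j$ for all $j$, and
$$\operatorname{Re}\Big[(1-\zeta)p(\zeta)+s\frac{q(\zeta)}{1-\zeta}\Big]\ge\delta\big(|1-\zeta|^2+s\big)\tag{9}$$
for all $s\in[0,\tau\sigma\|A\|^2]$ and all $\zeta\ne1$ on the unit circle.

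The *effective penalty* of the method is
$$\beta=\sigma\big(1+p'(1)-q'(1)\big).\tag{10}$$
From now on, $S(t)$ is the flow (4) with this $\beta$. The letter $C$ denotes constants depending only on $\delta$.

**Remark 3.1.** PALM-IPR is Algorithm 1 with
$$\tau=1/r,\qquad\sigma=\gamma\beta,\qquad p=1,\qquad q=\zeta+\zeta(1-\zeta)/\gamma,$$
and (10) returns its penalty $\beta$. With $y=|1-\zeta|^2\in(0,4]$, the left side of (9) is
$$\Big(1-\frac y4\Big)s\,\frac{2-\gamma}{2\gamma}+\frac y4\Big(2-s\,\frac{2+\gamma}{2\gamma}\Big).$$
Thus Assumption 3.1 holds for some $\delta$ exactly when (3) does. The change of variable $x\mapsto(G+\beta A^\top A)^{1/2}x$ extends this section to every symmetric $G\succ-\frac{2-\gamma}4\beta A^\top A$.

**Remark 3.2.** The relaxed customized proximal point algorithm [10] is
$$\lambda^k=\ell^k-\sigma_0(Ay^k-b),\qquad x^{k+1}=\operatorname{prox}_{\tau_0\theta}\big(y^k+\tau_0A^\top(2\lambda^k-\ell^k)\big),$$
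$$(y^{k+1},\ell^{k+1})=(1-\omega)(y^k,\ell^k)+\omega(x^{k+1},\lambda^k).$$
For $\omega=1$ it is the method of [4]. Put $x^0=y^0$. Eliminating $y=px$ and $\ell=\zeta p\lambda$ gives Algorithm 1 with
$$p=\frac\omega{1-(1-\omega)\zeta},\qquad q=\zeta(2-\zeta p),\qquad(\tau,\sigma,\beta)=(\omega\tau_0,\ \omega\sigma_0,\ (2-\omega)\sigma_0).$$
With $U=1-\zeta p=(1-\zeta)p/\omega$, the bracket in (9) is $(\omega-s/\omega)U+s/(\omega U)$, and $\operatorname{Re}(1/U)=1-\omega/2$ on the circle. So Assumption 3.1 holds if $0<\omega<2$ and $\tau_0\sigma_0\|A\|^2<1$.

We first convert (9) into an energy inequality. This use of positive realness is standard for multistep and optimization methods [7, 11].

**Lemma 3.1.** Let Assumption 3.1 hold with $\tau=\sigma=1$.

(i) If $z^k=(e^k,\mu^k)$ vanishes for $k\le0$ and $\Delta\mu^k=-Ae^k$, then for every $N\ge1$,
$$\sum_{k=1}^N\langle p\Delta e^k-A^\top q\mu^k,e^k\rangle\ge\delta\Big(|z^N|^2+\sum_{k=1}^N|\Delta z^k|^2\Big).\tag{11}$$

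(ii) We have $\|A\|<2$ and $2\delta\le\beta\le C$.

(iii) There is $\varrho\in(1-\delta,1)$, depending only on $\delta$, such that the $j$-th Taylor coefficient of $p(\zeta)/(1-\varrho\zeta)$ lies in $[0,C\varrho^j]$ for every $j$.

**Proof.** (i) For $0\le s\le\|A\|^2$, the function
$$H_s(\zeta)=(1-\zeta)(p(\zeta)-2\delta)+s\Big(\frac{2q(\zeta)-1-\zeta}{2(1-\zeta)}-\delta\Big)$$
is analytic near the closed unit disc, because $q(1)=1$. On the circle, $2\operatorname{Re}(1-\zeta)=|1-\zeta|^2$ and $\operatorname{Re}\frac{1+\zeta}{1-\zeta}=0$. Hence (9) says that $\operatorname{Re}H_s\ge0$ there.

Setting $e^k=0$ for $k>N$ does not affect (11). Diagonalizing $A^\top A$ and applying Parseval's identity gives $\sum_{k\le N}\langle H_{A^\top A}e^k,e^k\rangle\ge0$. Thus the left side of (11) is at least
$$\sum_{k=1}^N\Big(2\delta\langle\Delta e^k,e^k\rangle+\delta\|\Delta\mu^k\|^2+\tfrac12\langle\mu^k+\mu^{k-1},\Delta\mu^k\rangle\Big).$$
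This sum equals $\delta\|e^N\|^2+\frac12\|\mu^N\|^2+\delta\sum_{k\le N}|\Delta z^k|^2$.

(ii) The mean value property gives $H_s(0)\ge0$, so $\|A\|^2<2p_0$. Harnack's inequality for $\operatorname{Re}[(1-\zeta)p]\ge0$ gives $p(t)\ge p_0/(1+t)$ for $0<t<1$. Letting $t\to1$ yields $p_0\le2$, and so $\|A\|<2$.

Letting $\zeta\to1$ in (9) with $s>0$ gives $\frac12-q'(1)\ge\delta$. Taking $s=0$, dividing by $|1-\zeta|^2$ and letting $\zeta\to1$ gives $\frac12+p'(1)\ge\delta$. Hence $\beta\ge2\delta$. The upper bound follows from the decay of the coefficients.

(iii) Apply the argument of (i), with $s=0$, to the scalar sequence $e^k=1$ for $k\ge1$. It shows that every partial sum of the $p_i$ is at least $2\delta$. Choose $\varrho$ so close to $1$ that $\sum_i\delta^{-1}(1-\delta)^i(\varrho^{-i}-1)\le2\delta$. The $j$-th coefficient is $\varrho^j\sum_{i\le j}p_i\varrho^{-i}$, which then lies in $[0,C\varrho^j]$. ∎

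The next lemma allows a nonzero history and perturbations. Its main point is that a perturbation of the form $A^\top u^k$ need only be square summable.

**Lemma 3.2.** Let Assumption 3.1 hold with $\tau=\sigma=1$. Let $z^k=(e^k,\mu^k)$, $k\in\mathbb Z$, satisfy $\eta:=\sum_{j\ge0}(1-\delta)^j|z^{-j}|<\infty$. Suppose that, for $k\ge1$, $\Delta\mu^k=-Ae^k$ and
$$\langle p\Delta e^k-A^\top q\mu^k,e^k\rangle\le\varepsilon_k+\langle f^k+A^\top u^k,e^k\rangle,\qquad\varepsilon_k\ge0.$$
Then, with all sums over $k\ge1$,
$$\sup_{k\ge0}|z^k|^2+\sum|\Delta z^k|^2\le C\Big(\eta^2+\sum\varepsilon_k+\Big(\sum\|f^k\|\Big)^2+\sum\|u^k\|^2\Big).$$

**Proof.** Put $\hat z^k=(\hat e^k,\hat\mu^k)=(e^k,\mu^k-\mu^0)$ for $k\ge1$, and $\hat z^k=0$ otherwise. For $k\ge1$,
$$p\Delta\hat e^k-A^\top q\hat\mu^k=p\Delta e^k-A^\top q\mu^k+A^\top\mu^0+\hat f^k,$$
where
$$\hat f^k=\sum_{j\ge k}\big(q_jA^\top(\mu^{k-j}-\mu^0)-(p_j-p_{j-1})e^{k-j}\big),\qquad\|\hat f^k\|\le C(1-\delta)^k\eta.$$
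Moreover,
$$\sum_{k=1}^N\langle A^\top\mu^0,e^k\rangle=-\langle\mu^0,\hat\mu^N\rangle,\qquad\langle A^\top u^k,e^k\rangle=-\langle u^k,\Delta\hat\mu^k\rangle.$$
Let $X^2=\max_{k\le N}\big(|\hat z^k|^2+\sum_{j\le k}|\Delta\hat z^j|^2\big)$. Applying (11) to $\hat z$ at the maximizing index gives
$$\delta X^2\le\sum\varepsilon_k+X\Big(C\eta+\sum\|f^k\|+\Big(\sum\|u^k\|^2\Big)^{1/2}\Big).$$
Solve for $X$, let $N\to\infty$, and use $|z^0|\le\eta$. ∎

For a sequence generated by Algorithm 1, we measure the recent steps by
$$V_k=\sum_{j\ge0}(1-\delta)^j|\Delta w^{k-j}|.$$
Under Assumption 1.2 we also put $D_k=d(w^k)+V_k$.

**Lemma 3.3.** Let Assumption 3.1 hold. For $k\ge l\ge1$,
$$\operatorname{res}(w^l)\le CV_l,\qquad V_k\le CV_l.\tag{12}$$
Under Assumption 1.2, $w^k$ converges to a KKT point, and for $l\ge0$ and $N\ge1$,
$$D_0\le Cd(w^0),\qquad D_{l+N}\le CD_l,\qquad V_{l+N}\le CD_l/\sqrt N.\tag{13}$$

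**Proof.** Let $\tau=\sigma=1$. We have
$$g^l-A^\top\lambda^l=A^\top\frac{q-1}{1-\zeta}\Delta\lambda^l-p\Delta x^l,\qquad Ax^l-b=-\Delta\lambda^l.$$
The $j$-th coefficient of $(q-1)/(1-\zeta)$ is at most $C(1-\delta)^j$ in modulus, so $\operatorname{res}(w^l)\le CV_l$. By monotonicity of $\partial\theta$, Lemma 3.2 applies to $z^k=\Delta w^{l+k}$ without perturbations and with $\eta=V_l$. Hence $|\Delta w^k|\le CV_l$ for $k\ge l$, which gives (12).

For $w^*\in\mathcal W^*$ and $l\ge0$, the same lemma applies to $z^k=w^{l+k}-w^*$, with $\eta\le\delta^{-1}(|w^l-w^*|+V_l)$. Thus
$$\sup_{k\ge l}|w^k-w^*|^2+\sum_{k>l}|\Delta w^k|^2\le C(|w^l-w^*|+V_l)^2.\tag{14}$$
Take $w^*$ nearest to $w^l$. Young's convolution inequality gives $\sum_{k>l}V_k^2\le CD_l^2$, and then (12) gives $NV_{l+N}^2\le CD_l^2$. Together with (14) and $V_0=\delta^{-1}\|Ax^0-b\|\le Cd(w^0)$, this proves (13).

The sequence is bounded and its residuals tend to zero, so it has a cluster point in $\mathcal W^*$. Using this point in (14) proves convergence. ∎

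We can now prove the main result. Estimates (15) and (16) do not even require (1) to be feasible.

**Theorem 3.1.** Let $\{w^k\}$ be generated by Algorithm 1 under Assumption 3.1, and let $S(t)$ be the flow (4) with $\beta$ given by (10). There is a constant $C$, depending only on $\delta$, such that
$$\sup_{k\ge0}|w^k-S(k)w^0|\le C\operatorname{res}(w^0)\qquad\text{if }w^0\in\mathcal D.\tag{15}$$
For arbitrary $w^0$ and every $l\ge1$,
$$\sup_{k\ge0}|w^{l+k}-S(k)w^l|\le CV_l.\tag{16}$$
Under Assumption 1.2, the right side of (16) is at most $Cd(w^0)/\sqrt l$.

**Proof.** The last assertion follows from (13). Let $\tau=\sigma=1$. For (15), put $v=\operatorname{res}(w^0)$. For (16), put $v=V_l$ and shift the index so that $l=0$. In both cases there is $g^0\in\partial\theta(x^0)$ with
$$\|g^0-A^\top\lambda^0\|+\|Ax^0-b\|+V_0\le Cv.$$
We show that suitable averages of the flow satisfy (8), up to perturbations admitted by Lemma 3.2.

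*Step 1: extension to negative times.* Let $w(t)=S(t)w^0$ for $t\ge0$, with $g(t)$ as in (5). For $t<0$ set
$$x(t)=x^0,\qquad\lambda(t)=\lambda^0-t(Ax^0-b),\qquad g(t)=g^0.$$
Then $w$ is $Cv$-Lipschitz on $\mathbb R$, and $\dot\lambda=-(Ax-b)$ everywhere. The defect
$$\xi=\dot x+g-A^\top(\lambda+\beta\dot\lambda)$$
vanishes for $t>0$ and satisfies $\|\xi(t)\|\le C(1+|t|)v$ for $t<0$.

For $t>0$, (5) gives $\|g(t)-g^0\|\le C(1+t)v$. Hence $M(t+h,t)\le C(1+h)hv^2$ for $-h<t<0$, while $M(t+h,t)=0$ for $t<-h<0$. Together with (6) and the symmetry of $M$, this yields
$$\int_{\mathbb R}M(t+h,t)\,dt\le C(1+|h|)^3v^2\quad(h\in\mathbb R),\qquad\int_{\mathbb R}\|\ddot\lambda\|^2dt\le Cv^2.\tag{17}$$

*Step 2: averaging.* Let $\zeta$ act on functions as the unit delay, and let $Bf(t)=\int_0^1f(t-s)\,ds$. Then $B\dot f=\Delta f$. With $\varrho$ from Lemma 3.1, define
$$\pi=\frac{1-\varrho}{1-\varrho\zeta},\qquad K_1=\pi B,\qquad K_2=p\pi B^2.$$
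By Lemma 3.1(iii), $K_1$ and $K_2$ are convolutions with *probability* densities $\kappa_1,\kappa_2$ on $[0,\infty)$, and $\kappa_i(s)\le C\varrho^s$. All functions involved grow at most linearly, so these operators are defined on them and commute. Put
$$\bar x=K_1x,\qquad\bar\lambda=\pi\lambda,\qquad\bar g=K_2g,\qquad\bar w=(\bar x,\bar\lambda).$$
The Lipschitz bound gives $|\bar w(t)-w(t)|\le Cv$. Since $\Delta\bar\lambda=K_1\dot\lambda$ and $p\Delta\bar x=K_2\dot x$, we have
$$\Delta\bar\lambda=-(A\bar x-b),\qquad p\Delta\bar x+\bar g-A^\top q\bar\lambda=K_2\xi+A^\top u,\tag{18}$$
where
$$u=\pi\,(pB^2+\beta pB\Delta-q)\lambda.$$
The bounds on $\xi$ and $\kappa_2$ give $\sum_{k\ge1}\|K_2\xi(k)\|\le Cv$.

*Step 3: the choice of $\beta$.* The operators $pB^2$, $pB\Delta$ and $q$ are convolutions with signed measures on $[0,\infty)$ that have exponential tails. Their masses are $1,0,1$, and their first moments are $p'(1)+1$, $-1$, $q'(1)$. By (10), the measure defining $u$ has mass zero and first moment zero. Insert Taylor's formula
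$$\lambda(t-s)=\lambda(t)-s\dot\lambda(t)+\int_0^s(s-s')\ddot\lambda(t-s')\,ds'.$$
The first two terms drop out, so
$$\|u(t)\|\le C\int_0^\infty e^{-s/C}\|\ddot\lambda(t-s)\|\,ds.$$
The Cauchy-Schwarz inequality and (17) now give $\sum_{k\ge1}\|u(k)\|^2\le Cv^2$.

*Step 4: approximate monotonicity.* For $k\ge1$, Lemma 2.1 gives
$$\langle g^k-g(t),x^k-x(t')\rangle\ge-M(t,t').$$
Integrate against the probability density $\kappa_2(k-t)\kappa_1(k-t')$ to obtain
$$\langle g^k-\bar g(k),x^k-\bar x(k)\rangle\ge-\varepsilon_k,\qquad\varepsilon_k=\iint\kappa_2(k-t)\kappa_1(k-t')M(t,t')\,dt\,dt'.\tag{19}$$
Since $\sum_k\kappa_2(k-t)\kappa_1(k-t')\le C\varrho^{|t-t'|}$, (17) implies $\sum_k\varepsilon_k\le Cv^2$.

*Step 5: conclusion.* Let $z^k=(e^k,\mu^k)=w^k-\bar w(k)$. For $k\ge1$, subtracting (18) from (8) gives $\Delta\mu^k=-Ae^k$ and
$$p\Delta e^k-A^\top q\mu^k=-(g^k-\bar g(k))-K_2\xi(k)-A^\top u(k).$$
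By (19), Lemma 3.2 applies with $f^k=-K_2\xi(k)$ and $u^k=-u(k)$. Finally,
$$|z^{-j}|\le|w^{-j}-w^0|+C(1+j)v,$$
so $\eta\le C(V_0+v)\le Cv$. Therefore $\sup_{k\ge0}|z^k|\le Cv$, and the theorem follows. ∎

**Remark 3.3.** The theorem fails if $\partial\theta$ is replaced by a general maximal monotone operator. Let that operator be $\varepsilon$ times a rotation by a right angle, acting on a plane in $\ker A$. In this plane the flow circles forever while PALM-IPR converges to zero, although the initial residual is $\mathcal O(\varepsilon)$.

## 4 Convergence rate

We now compare two methods on the same problem. Quantities belonging to the second method carry a tilde.

**Definition 4.1.** Let two instances of Algorithm 1 satisfy Assumption 3.1, and let $c>0$. The second is a *$c$-fold acceleration* of the first if $(\tilde\tau,\tilde\sigma,\tilde\beta)=(c\tau,c\sigma,\beta)$.

Throughout this section the second method is a $c$-fold acceleration of the first. Then $\tilde S(t)=S(ct)$, and the two norms are proportional. We measure all distances in the first norm, take a common $\delta$, and let $C$ depend on $\delta$ and $c$.

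**Theorem 4.1.** If $\tilde w^0=w^0\in\mathcal D$, then
$$\sup_{k\ge0}|\tilde w^k-w^{\lfloor ck\rfloor}|\le C\operatorname{res}(w^0).\tag{20}$$
If Assumption 1.2 holds, $w^0$ is arbitrary and $\tilde w^0=w^l$ with $l\ge1$, then
$$\sup_{k\ge0}|\tilde w^k-w^{l+\lfloor ck\rfloor}|\le Cd(w^0)/\sqrt l.$$

**Proof.** By (15), $\tilde w^k$ and $w^{\lfloor ck\rfloor}$ lie within $C\operatorname{res}(w^0)$ of $S(ck)w^0$ and $S(\lfloor ck\rfloor)w^0$, respectively. The flow has speed at most $C\operatorname{res}(w^0)$, which proves (20). For the second assertion, use (16) for the first method and (15) for the second, and then apply (12) and (13). ∎

The additive error in (20) disappears from the asymptotics of polynomial rates.

**Theorem 4.2.** Let $\mathcal W^*$ be nonempty and bounded, and let $\Omega$ be a bounded neighborhood of it. Put
$$E(k)=\sup_{w^0\in\Omega}d(w^k),\qquad\tilde E(k)=\sup_{\tilde w^0\in\Omega}d(\tilde w^k).$$
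For every $\nu>0$,
$$\limsup_{k\to\infty}k^\nu\tilde E(k)=c^{-\nu}\limsup_{k\to\infty}k^\nu E(k)\in[0,\infty].$$
If $k^\nu E(k)\to a<\infty$, then $k^\nu\tilde E(k)\to c^{-\nu}a$.

**Proof.** Define the nonincreasing function $E_S(t)=\sup_{w\in\Omega\cap\mathcal D}d(S(t)w)$. We show that $k^\nu E(k)$ and $t^\nu E_S(t)$ have the same upper limit and, when it is finite, the same lower limit. Applying this to both methods proves the theorem, because $E_{\tilde S}(t)=E_S(ct)$.

By (7), (12) and (13), all iterates and trajectories starting in $\Omega$ stay in a bounded set, and their residuals tend to zero uniformly. By compactness, they all lie in $\Omega$ from some time $l_0\ge1$ on. Let $V(k)=\sup_{w^0\in\Omega}V_k$. For $l\ge l_0$ and $k\ge0$, (12), (13) and (16) give
$$V(k+2l)\le C\,\frac{E(l)+V(l)}{\sqrt l},\qquad E(k+2l)\le E_S(k)+C\,\frac{E(l)+V(l)}{\sqrt l}.\tag{21}$$
For $w\in\Omega\cap\mathcal D$, (7) gives $\operatorname{res}(S(2l)w)\le CE_S(l)/\sqrt l$. Starting the method at $S(2l)w$ and using (15), we get
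$$E_S(k+2l)\le E(k)+C\,\frac{E_S(l)}{\sqrt l}.\tag{22}$$

Suppose $E_S(N)=\mathcal O(N^{-\nu})$. Take $l=\lfloor N/4\rfloor$ and $k=N-2l$ in (21). A bound $E(N)+V(N)=\mathcal O(N^{-\nu'})$ then improves to $\mathcal O(N^{-\nu}+N^{-\nu'-1/2})$. Starting from $\nu'=0$, finitely many steps give $E(N)+V(N)=\mathcal O(N^{-\nu})$. In the same way, (22) shows that $E(N)=\mathcal O(N^{-\nu})$ implies $E_S(N)=\mathcal O(N^{-\nu})$. Thus the two upper limits are both infinite or both finite.

In the finite case, fix $\varepsilon>0$ and take $l=\lfloor\varepsilon k\rfloor$. Then
$$E(k+2l)\le E_S(k)+o(k^{-\nu}),\qquad E_S(k+2l)\le E(k)+o(k^{-\nu}).$$
The same inequalities hold with the arguments $(k+2l,k)$ replaced by $(k,k-2l)$, provided $\varepsilon<\frac12$. Multiply by $k^\nu$, let $k\to\infty$, and then let $\varepsilon\to0$. This gives equality of both limits. ∎

Linear rates are multiplied by at least $c$, up to a relative error that vanishes for slowly converging problems with a bounded prefactor.

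**Theorem 4.3.** Let Assumption 1.2 hold. Suppose that, for some $R>0$, $\Gamma\ge1$ and $\chi\in(0,1)$, the first method satisfies $d(w^k)\le\Gamma e^{-\chi k}d(w^0)$ for all $k$ whenever $d(w^0)\le R$. Then, from every starting point,
$$\limsup_{k\to\infty}\frac{\ln d(\tilde w^k)}k\le-c\chi\Big(1-C\,\frac{1+\ln\Gamma}{\ln(1/\chi)}\Big).$$

**Proof.** Put
$$\Lambda=\tfrac12\ln(1/\chi),\qquad l=\lceil1/\chi\rceil,\qquad T=l+\lceil(\Lambda+\ln\Gamma)/\chi\rceil.$$
Let $w\in\mathcal D$ with $d(w)\le R$, and start the first method at $S(l)w$. By (7) and (15),
$$d(S(T)w)\le\big(\Gamma e^{-\chi(T-l)}+C/\sqrt l\big)d(w)\le Ce^{-\Lambda}d(w).$$
Let $N=l+\lceil T/c\rceil$, so that $N\le(\Lambda+\ln\Gamma+3+3c)/(c\chi)$. Since $\tilde w^k$ converges to a KKT point, $d(\tilde w^{j+l})\le R$ for all large $j$. For such $j$, (12), (13) and (16) give
$$\tilde D_{j+N}\le d(S(T)\tilde w^{j+l})+C\tilde V_{j+l}\le C_1e^{-\Lambda}\tilde D_j,$$
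where $C_1\ge1$ depends only on $\delta$ and $c$.

If $\Lambda>\ln C_1$, iterate this inequality and use (13) at the intermediate indices. The upper limit in question is then at most
$$-c\chi\,\frac{\Lambda-\ln C_1}{\Lambda+\ln\Gamma+3+3c},$$
which implies the claim. If $\Lambda\le\ln C_1$, the claimed bound is nonnegative once $C\ge2\ln C_1$, and it holds because the sequence is bounded. ∎

## 5 Optimal speed-up factors

It remains to determine which factors $c$ can be reached. We scale the constraints so that $\|A\|=1$, and we fix the parameters of a method before choosing the problem. The upper bounds come from one family of strongly convex quadratic programs.

**Problem.** For $u_1,u_2>0$ and small $a>0$, consider
$$\min\Big\{\frac{a^2u_1}2x_1^2+\frac{x_2^2}{2a^2u_2}\ \Big|\ ax_1+\sqrt{1-a^2}\,x_2=0\Big\},\tag{23}$$
with starting point $w^0=(1,0,0)$. The only KKT point is $0$.

**Lemma 5.1.** Let a method satisfy Assumption 3.1, and put $\chi=\tau u_1+\sigma u_2+\tau\beta$. On problem (23),
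$$\sup_{k\ge0}\Big|\frac{|w^k|}{|w^0|}-e^{-a^2\chi k/2}\Big|=\mathcal O(a)\qquad(a\to0).$$

**Proof.** Since $\operatorname{res}(w^0)=\mathcal O(a)$, Theorem 3.1 lets us replace $w^k$ by $S(k)w^0$. The flow is linear. Write $A=(a_1,a_2)$, and let $h_1,h_2$ be the diagonal entries of $\nabla^2\theta$. The vector with $\lambda=1$ and $x_i=\tau a_i(1+\beta z/\sigma)/(z+\tau h_i)$ is an eigenvector with eigenvalue $z$ provided that
$$z+\tau(\sigma+\beta z)\sum_{i=1}^2\frac{a_i^2}{z+\tau h_i}=0.$$
For $z=ay$, this becomes $y^2+\tau\sigma+a\chi y+\mathcal O(a^2)=0$. The implicit function theorem gives an eigenvalue
$$z=\mathrm ia\sqrt{\tau\sigma}-a^2\chi/2+\mathcal O(a^3),$$
whose rescaled eigenvector is $(1,0,\mathrm i\sqrt{\sigma/\tau})+\mathcal O(a)$. The real part of the corresponding solution starts within $\mathcal O(a)$ of $w^0$. Its norm is $e^{t\operatorname{Re}z}(|w^0|+\mathcal O(a))$, uniformly in $t\ge0$. Since $S(t)$ is nonexpansive, the claim follows. ∎

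**Corollary 5.1.** Let two methods satisfy Assumption 3.1, and let $c>0$. Estimate (20) holds for all problems with $\|A\|=1$ and all $\tilde w^0=w^0\in\mathcal D$, with one constant $C$, if and only if $(\tilde\tau,\tilde\sigma,\tilde\beta)=(c\tau,c\sigma,\beta)$.

**Proof.** Sufficiency is Theorem 4.1. Conversely, apply (20) to (23) with $k=\lfloor t/a^2\rfloor$, and let $a\to0$. By Lemma 5.1 and equivalence of the two norms, $e^{-\tilde\chi t/2}$ and $e^{-c\chi t/2}$ differ by a factor bounded independently of $t$. Hence $\tilde\chi=c\chi$ for all $u_1,u_2>0$, which gives the three equalities. ∎

**Theorem 5.1.** Take as reference the classical linearized ALM with penalty $\beta_0$.

(i) For $1<c<\sqrt5-1$, PALM-IPR with
$$\beta=\beta_0,\qquad\gamma=c,\qquad G=\beta_0(c^{-1}I-A^\top A)$$
is a $c$-fold acceleration of the reference.

(ii) For $1<c<2$, so is Algorithm 1 with $\tau=c/\beta_0$, $\sigma=c\beta_0$ and
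$$p=\frac1h,\qquad q=h-\frac{h(0)^2(1-\zeta)^2}h,\qquad h(\zeta)=\frac{1+\zeta}2+\frac{(2-c)(1-\zeta)}{2c(2-c\zeta)}.$$

(iii) Fix any method satisfying Assumption 3.1. Let $N$ and $N_0$ be the first indices at which this method and the reference reach $\|w^k\|\le\varepsilon$ on (23). There are $u_1,u_2>0$ and $\bar c<2$ such that $N_0/N\le\bar c$ for all small $\varepsilon$ and all $a<a_0(\varepsilon)$. For PALM-IPR with any $(r,\beta,\gamma)$ in the range (3), one can take $\bar c<\sqrt5-1$.

**Proof.** The reference satisfies (3) and has parameters $(1/\beta_0,\beta_0,\beta_0)$.

(i) The parameters are $(c/\beta_0,c\beta_0,\beta_0)$. Condition (3) reduces to $c(2+c)<4$, that is, $c<\sqrt5-1$.

(ii) Let $f(\zeta)=\frac{2-c}{2c(2-c\zeta)}$, which has positive real part on the closed unit disc. We have
$$\frac h{1-\zeta}=\frac{1+\zeta}{2(1-\zeta)}+f,\qquad h(1)=1,$$
so $h$ has no zero in that disc. Thus $p$ and $q$ are rational with exponentially decaying coefficients. They also satisfy $p_0>0$, $q_0=0$ and $p(1)=q(1)=1$.

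With $U=(1-\zeta)/h$, the left side of (9) equals
$$\operatorname{Re}\big[(1-sh(0)^2)U+s/U\big]=\big((1-sh(0)^2)|U|^2+s\big)\operatorname{Re}f.$$
Since $h(0)=(2+c)/(4c)$, we have $sh(0)^2\le(2+c)^2/16<1$ for $s\le\tau\sigma=c^2$. Hence Assumption 3.1 holds. Finally,
$$q'(1)=-p'(1)=h'(1)=\tfrac12-\tfrac1{2c},$$
and (10) gives $\beta=\sigma/c=\beta_0$.

(iii) By Lemma 5.1 and equivalence of norms,
$$a^2N=\frac2\chi\big(\ln(1/\varepsilon)+\mathcal O(1)\big)\qquad\text{for }a<a_0(\varepsilon),$$
where the $\mathcal O(1)$ term is bounded independently of $\varepsilon$. The analogous formula holds for $N_0$. So $N_0/N$ is arbitrarily close to
$$\frac{\tau u_1+\sigma u_2+\tau\beta}{u_1/\beta_0+\beta_0u_2+1}.$$
The infimum of this ratio over $u_1,u_2>0$ is
$$c_*=\min\{\tau\beta_0,\ \sigma/\beta_0,\ \tau\beta\}.\tag{24}$$
By Lemma 3.1(ii), $c_*^2\le\tau\sigma<4$. For PALM-IPR, (3) gives
$$c_*^2+2c_*\le\tau\sigma+2\tau\beta=(2+\gamma)\beta/r<4,$$
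so $c_*<\sqrt5-1$. It remains to choose $u_1,u_2$ that nearly attain the infimum. ∎

**Remark 5.1.** Formula (24) explains why indefiniteness and over-relaxation should be used together. At the penalty $\beta=\beta_0$, decreasing $r$ alone gives $c_*=1$, and so does increasing $\gamma$ alone. Likewise, the relaxation in Remark 3.2 multiplies $\tau$ and $\sigma$ by $\omega$, but it multiplies $\tau\beta$ by $\omega(2-\omega)\le1$. None of these three changes gains a factor greater than one on all problems.

## 6 Conclusions

Under Assumption 3.1, PALM-IPR and its multistep relatives follow the augmented Lagrangian flow for all time, up to a constant times the initial KKT residual. To this accuracy each method is described by two step sizes and an effective penalty. This turns the benefit of combining an indefinite proximal term with over-relaxation into an exact rescaling of the iteration counter. The sharp bounds on the factor are $\sqrt5-1$ for PALM-IPR in the range (3) and $2$ for the whole class.

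The constants in our estimates deteriorate as $\delta\to0$. Methods that violate (9), methods with varying parameters, and alternating methods with two nonsmooth blocks are not treated here.
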